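# On When Fault Tolerance Makes Online Bin Packing Easier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online fault-tolerant bin packing, an item of size $x$ has one primary replica of volume $x$ and $f$ standby replicas of volume $x/\eta$. A primary keeps its role while its bin works, and the packing must survive any $f$ simultaneous bin failures, including failures that occur while items arrive. We ask whether the optimal asymptotic competitive ratio of this problem is larger or smaller than that of classic bin packing.

For randomized algorithms, and for all $f\ge2$ and $\eta\ge4$, we show that it is strictly smaller and that the difference is $\Theta(f/(f+\eta))$. The proof uses an arbitrary classic algorithm as a black box, so it does not need the value of either optimal ratio. When $\eta\ge4$ and $f\ge\eta/2$, we also give a deterministic algorithm with ratio below $20/13<1.539$. In this range it improves on the ratio $1.75$ of Kamali and Nikbakht, and it beats the lower bound $1.54278$ for the classic problem.

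## 1 Introduction

An online bin packing algorithm receives items with sizes in $(0,1]$ and must assign each one at once to a bin of capacity 1, using few bins in total. In cloud applications the bins are servers and the items are tenants. Because servers fail, each tenant runs as one primary replica and $f$ standby replicas, which are lighter by a factor $\eta$. A standby grows to full size when it takes over from a failed primary, so its server must keep space in reserve.

An algorithm has (asymptotic) *competitive ratio* at most $r$ if its expected number of bins on every sequence $\sigma$ is at most $r\cdot\mathrm{Opt}(\sigma)+O(1)$. The sequence is fixed before any coins are tossed. Let $R$ be the infimum of these ratios over randomized algorithms for classic bin packing, and let $R(f,\eta)$ be the corresponding infimum for the fault-tolerant problem.

Fault tolerance looks like an extra burden for an online algorithm, and the published ratios for it are well above the classic ones. However, the offline optimum also has to keep reserves. In this paper, we ask which side loses more: is $R(f,\eta)$ above or below $R$?

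### 1.1 Previous work & contribution

For classic bin packing, no deterministic algorithm has ratio below $1.54278$ [2], and $R\ge1.536$ [4]. An upper bound of $1.57829$ was proved in [1], and a recent preprint lowers it to $1.57822$ [12].

Early work on fault-tolerant packing divided the load of an item evenly among its replicas (see [5]). Li and Tang introduced the primary-standby model [10] and obtained ratio 2 [11]. Kamali and Nikbakht [7] allowed failures during the packing and obtained ratio $1.75$ for all parameters, the best published bound that we know of. They noted that the classic lower bounds carry over when $\eta$ is close to 1.

We prove the following for $\eta\ge4$, $f\ge2$ and every $\varepsilon>0$.

- If $f\ge\eta/2$, a deterministic algorithm has ratio at most
$$\frac32+\max\Big\{0,\ \frac1{\eta^2+2\eta+2}-\frac1{6f}\Big\}+\varepsilon$$
(Theorem 2). For example, this is $3/2+\varepsilon$ when $f=2$ and $\eta=4$. A randomized variant has ratio at most $3/2+\varepsilon$ for all $f\ge\eta/2$ (Theorem 3).
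- If $f\le\eta-2$, any classic algorithm with ratio $r$ yields a randomized fault-tolerant algorithm with ratio at most $r-(r-\frac32)\frac{4f}{3\eta+4f}+\varepsilon$ (Theorem 4).
- These two ranges cover every $f\ge2$, and the gain over $R$ is optimal up to a constant factor (Theorem 5):
$$0.036\,\frac f{f+\eta}\ \le\ R-R(f,\eta)\ \le\ 5\,\frac f{f+\eta}.$$

The analysis in [7] weighs each replica separately. We use the fact that a primary and its standbys come together. The sizes that make primaries hard to pack online have standbys that are easy to pack almost optimally, and the optimum cannot hide all of these standbys in its gaps.

Mirrored bins and the standby classes come from [7, 11]. Harmonic packing, red items and threshold weightings come from [9, 13]. Dual feasible functions are standard [6]. Our function $v$ below is the weight-to-fragility ratio of bin packing with fragile objects [3].

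## 2 Primary-standby model

**Definition 1.** When an item of size $x\in(0,1]$ arrives, a primary replica of *volume* $x$ and $f$ standby replicas of volume $x/\eta$ are placed irrevocably in $f+1$ distinct working bins. The bin of the primary is the item's *home*.

Between arrivals, bins in use may fail and recover, with at most $f$ failed at any time. While the home works, the primary occupies $x$ there. While the home is failed, a standby of the item in a working bin must be *promoted* to occupy $x$. No working bin may have load above 1.

$\mathrm{Opt}(\sigma)$ is the least number of bins in a packing of $\sigma$ that tolerates every set of at most $f$ failed bins.

Failures may depend on the algorithm's past actions. Primaries in working bins are not demoted; the bound on Opt in [7, Lemma 4] rests on the same convention. From now on $\eta\ge4$ is real and $f\ge2$. We write $\beta=1-1/\eta\ge3/4$. The *size* of a replica is the size of its item.

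Standbys of sizes $x_1,\dots,x_m$ have *footprint*
$$\gamma=\sum_i x_i/\eta+\beta\max_i x_i,$$
with $\gamma=0$ if $m=0$. Note that $\gamma\ge\max_i x_i$. The *demand* of a multiset of replicas is the volume of its primaries plus the footprint of its standbys. Demand is subadditive under unions. A multiset is *admissible* if its demand is at most 1.

**Lemma 1** ([7, 11])**.** *Every bin of an optimal packing is admissible.*

*Proof.* If the bin has standbys, fail the $f$ other bins that hold the item of its largest standby. The load of the bin is then at least its demand. ∎

Define
$$v(x)=\frac{x/\eta}{1-\beta x}.$$

**Lemma 2.** *Consider standbys with footprint $\gamma\le1$, and let $M\ge0$. If each of them, of size $x$, has weight at most $M\frac{x/\eta}{\gamma-\beta x}$, then their total weight is at most $M$. In particular, their values $v(x)$ sum to at most $\gamma$.*

*Proof.* Each denominator $\gamma-\beta x$ is at least the total volume of the standbys. For the last claim take $M=\gamma$ and use $\gamma/(\gamma-\beta x)\ge1/(1-\beta x)$. ∎

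## 3 Harmonic-Mirror algorithm

The algorithm never puts primaries and standbys in the same bin. Its rule for standbys works for *any* online placement of the primaries, which we exploit in Section 5. Fix a small $\delta\in(0,1/10]$. Terms $O(1)$ may depend on $f$, $\eta$ and $\delta$.

### 3.1 Item classification

An item is *small*, *medium*, *large* or *huge* if its size lies in $(0,\frac13]$, $(\frac13,\frac12]$, $(\frac12,\frac23]$ or $(\frac23,1]$, respectively. Small items of size at most $\delta$ are also called *tiny*.

The *class* of an item and of its replicas is $j=\lfloor1/v(x)\rfloor$. Equivalently, $x/\eta\in(\frac1{\eta+j},\frac1{\eta+j-1}]$. Any $j$ standbys of class $j$ are admissible. Items of classes 1 and 2 are huge, since $\eta\ge4$.

For an item of size $x$ and class $j$, put
$$c=\frac1{\lfloor1/x\rfloor},\qquad w=\frac1j,\qquad z=\frac x{1-x},\qquad \Delta=\tfrac32v-w.$$
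We omit the argument $x$ when it is clear, and set $z=\infty$ for $x=1$. Since $1/v=\eta/z+1$,
$$x\le c\le\min\{z,2x\},\qquad c\le\tfrac32x\ \text{ if }x\le\tfrac12,\qquad x/\eta\le v\le w\le z/\eta. \tag{1}$$
If $j\ge2$, then $w\le\frac{j+1}{j}v$, so $\Delta\ge0$. For $x<1$, (1) gives
$$\Delta\ge\frac{3z}{2(\eta+z)}-\frac z\eta=\frac{z(\eta-2z)}{2\eta(\eta+z)}. \tag{2}$$

**Lemma 3.** *If an admissible bin holds a standby of class 1, its other replicas have total volume less than $1/(\eta+1)$. None of them has class 1.*

*Proof.* The largest standby contributes $x/\eta+\beta x=x>\eta/(\eta+1)$ to the demand. Every replica of class 1 has volume above $1/(\eta+1)$. ∎

### 3.2 Packing strategy

**Primaries** go to a *harmonic pool*. Non-tiny primaries with $\lfloor1/x\rfloor=i$ have their own bins, which are *filled* once they hold $i$ items. Tiny primaries also have their own bins, which are filled once their load exceeds $1-\delta$. A primary enters any working, unfilled bin of its kind. If there is none, a new bin is opened.

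**Standbys** go to *blocks*. A block consists of $f$ bins, each holding one standby of every item in the block. The items of a block that share a home form a *bundle*. After its primary is placed, an item joins any eligible block that has no failed bin, or else opens a new block.

- Non-tiny items of class $j$ have their own blocks, which are filled once they hold $j$ items. An unfilled block is eligible if it has no item with the same home as the new item.
- Tiny items have their own blocks, which are filled once the volume in each bin exceeds $1-3\delta$. An unfilled block is eligible if its items with the same home as the new item have total size at most $\delta$.

**Lemma 4.** *The pool uses at most $\sum c/(1-\delta)+O(1)$ bins, summing over the items sent to it. For any placement of the primaries, the blocks use at most $f\sum w/(1-3\delta)+O(1)$ bins, summing over all items.*

*Proof.* By (1), the sums pay for all filled bins and blocks. There are $O(1)$ kinds of bins and blocks, so it suffices to bound the number of unfilled ones of each kind.

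When a pool bin is opened, all unfilled bins of its kind are failed, so there are at most $f$ of them. When a block is opened, every unfilled block of its kind either has a failed bin or is ineligible. In the latter case it holds items of total size above $\delta$ from the new item's home. Hence there are at most $f+1/\delta$ such blocks. ∎

### 3.3 Adjustment strategy

Call a block *safe* if each of its bins has room to promote any one whole bundle. Non-tiny blocks are safe, because their bundles are single items and their bins are admissible. Tiny blocks are safe, because their bundles have size at most $2\delta$ and their bins hold volume at most $1-2\delta$.

**Theorem 1.** *If all standbys lie in safe blocks and all primaries lie outside the blocks, the packing can be kept valid under any failures and recoveries allowed by Definition 1.*

*Proof.* In each block, assign the bundles with failed homes to distinct working bins, and promote them there. Release a bundle when its home recovers, and reassign it when its assigned bin fails.

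If $h$ homes are failed, the block has at most $h$ bundles to assign. At most $f-h$ of its bins are failed, so at least $h$ work. An unassigned bundle therefore always finds a free working bin. ∎

## 4 Competitiveness of Harmonic-Mirror

In this section $f\ge\eta/2$. By Lemma 4, an item costs essentially $c+fw$ bins.

**Example 1.** Let $f=2$ and $\eta=4$. Take $n$ items of each of four sizes just above $\frac12,\frac13,\frac17,\frac1{43}$. Their primaries fit in $n$ bins, while the pool uses about $1.69n$. Their classes are $4,8,24,168$, so $\sum(c+fw)\approx2.536n$. By Lemmas 1 and 2, $\mathrm{Opt}\ge\sum(x+fv)\approx1.714n$. The standbys thus bring the ratio from $1.69$ to at most $1.48$.

### 4.1 Weighting

We move an amount $d$ of weight from each primary to its standbys. A primary weighs $c-d$, and a standby weighs $w+d/f$. With $\tau=\frac\eta{4(\eta+1)}$, the amounts are:

| item | $d$ | weight of the primary |
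|---|---|---|
| small | $\max\{0,\,c-1.1x\}$ | at most $1.1x$ |
| medium | $1/12$ | $5/12$ |
| large | $(2-3x)/5$ | $0.6+0.6x$ |
| huge, class at least 2 | $0$ | $1$ |
| class 1 | $-\tau$ | $1+\tau$ |

The replicas of an item weigh $c+fw$ in total.

**Lemma 5.** *For an item of class at least 2, we have $0\le d\le x/4$, and each standby weighs at most $\frac32v$. If $x\le\frac12$, then also $d\le x^2$.*

*Proof.* Consider a small item with $x\in(\frac1{m+1},\frac1m]$, where $m\ge3$. Then $c\le\frac43x$, which gives $d\le x/4$. Since $m(m+1)\ge10$, we have $\frac1m\le\frac{1.1}{m+1}+\frac1{(m+1)^2}$, which gives $d\le x^2$. For the other items the bounds on $d$ are immediate.

It remains to show $d\le f\Delta$. For huge items this says $\Delta\ge0$. For the rest it suffices to show $2d\le\eta\Delta$. The quotient $(\eta-2z)/(\eta+z)$ increases with $\eta$, so (2) gives
$$\eta\Delta\ge\psi:=\frac{z(2-z)}{4+z}.$$

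- For small items $z\le\frac12$, so $2(2-z)(1+z)\ge4+z$. Thus $\psi\ge\frac z{2(1+z)}=\frac x2\ge2d$.
- For medium items, $\psi\ge\frac16=2d$ is equivalent to $(2z-1)(3z-4)\le0$, which holds for $\frac12\le z\le1$.
- For large items $1\le z\le2$, so $\psi\ge\frac{2-z}5\ge\frac{2(2-z)}{5(1+z)}=2d$. ∎

Put
$$\xi=\frac1{\eta^2+2\eta+2}-\frac1{6f}<\frac1{26}.$$

**Lemma 6.** *An admissible bin that holds standbys of both classes 1 and 2 weighs at most $\frac32+\xi$. Every other admissible bin weighs at most $\frac32$.*

*Proof.* Let $\gamma$ be the footprint of the standbys in the bin.

**Case 1: no large primary and no standby of class 1.** Every primary weighs at most $\frac32x$. For class 1 this holds because $1+\tau=\frac{5\eta+4}{4(\eta+1)}\le\frac{3\eta}{2(\eta+1)}$. By Lemmas 2 and 5 the standbys weigh at most $\frac32\gamma$. The total is at most $\frac32$.

**Case 2: a large primary, of size $x_0$.** Here $\gamma<\frac12$, and all other replicas have size below $\frac12$. By (1), Lemma 5 and $f\ge\eta/2$, a standby of size $x$ weighs at most $\frac x\eta\big(\frac1{1-x}+2x\big)$. We have
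$$\Big(\frac1{1-x}+2x\Big)\Big(1-\frac{\beta x}\gamma\Big)\le\Big(\frac1{1-x}+2x\Big)\Big(1-\frac{3x}2\Big)\le1+\frac{3x}2-3x^2<1.2.$$
If $\gamma\le\frac16$, the second factor on the left is at most $1-\frac92x$, and the product is at most $1-\frac72x+2x\le1$. By Lemma 2, the standbys weigh at most $1.2\gamma$, and at most $\gamma$ if $\gamma\le\frac16$.

If there is no medium primary, the bin weighs at most $0.6+0.6x_0+1.2(1-x_0)\le\frac32$. If there is one, the remaining demand is below $\frac23-x_0<\frac16$. The bin then weighs at most
$$0.6+0.6x_0+\tfrac5{12}+1.1\big(\tfrac23-x_0\big)=1.75-0.5x_0\le\tfrac32.$$

**Case 3: a standby of class 1.** It weighs $1-\tau/f$, and Lemma 3 applies. By Lemma 5, the terms $d/f$ of other standbys of total volume $V$ sum to at most $\eta V/(4f)$.

(i) Suppose there is no standby of class 2. For each other replica, $c$ (for a primary) or $w$ (for a standby) is at most $\frac{\eta+3}3$ times its volume. These terms sum to at most $\frac{\eta+3}{3(\eta+1)}<\frac12$. The terms $d/f$ sum to at most $\tau/f$. The total is at most $\frac32$.

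(ii) Suppose there is a standby of class 2. It weighs $\frac12$, and the remaining replicas have volume $V<\frac1{(\eta+1)(\eta+2)}$. By (1), a remaining replica of volume $s$ has $c$ or $w$ at most $s/(1-\eta s)$. These terms sum to at most $V/(1-\eta V)<1/(\eta^2+2\eta+2)$. The total is at most
$$\frac32+\frac1{\eta^2+2\eta+2}-\frac\tau f+\frac\tau{(\eta+2)f}\le\frac32+\xi,$$
because $\tau\frac{\eta+1}{\eta+2}=\frac\eta{4(\eta+2)}\ge\frac16$. ∎

**Theorem 2.** *Let $\eta\ge4$, $f\ge\eta/2$ and $\varepsilon>0$. For small enough $\delta$, the deterministic algorithm Harmonic-Mirror has ratio at most $\frac32+\max\{0,\xi\}+\varepsilon$. In particular, its ratio can be made less than $20/13$.*

*Proof.* Let $W$ be the total weight. The algorithm uses at most $W/(1-3\delta)+O(1)$ bins by Lemma 4. By Lemmas 1 and 6, $W\le(\frac32+\max\{0,\xi\})\,\mathrm{Opt}$. ∎

### 4.2 Removing the excess by randomization

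We use Doob's $L^2$ inequality in the following form. Independent indicators $X_i$ with means $q_i$ satisfy
$$\mathbb E\max_m\Big|\sum_{i\le m}(X_i-q_i)\Big|\le2\Big(\sum_iq_i\Big)^{1/2}. \tag{3}$$

**Theorem 3.** *If $\eta\ge4$ and $f\ge\eta/2$, then $R(f,\eta)\le\frac32$.*

*Proof.* By Theorem 2 we may assume $\xi>0$, which forces $f\ge5$. Put $\varphi=\frac52\xi$ and $\theta=\frac94\xi$.

**The modification.** Color each item of class 2 *red* independently with probability $\varphi$. An item of class 1 and size $x$ has *room* $1-x$. It is *compatible* with a red item whose standby volume is at most this room.

An arriving item that is red or of class 1 looks for a block that has no failed bin and holds a single, compatible item. If it finds one, it joins, and the two items are *matched*. Otherwise it opens a new block. Matched items have different homes and admissible standbys, so these blocks are safe. Everything else is unchanged.

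**Counting blocks.** At the end, let $T$ be the $(f+1)$-th smallest standby volume of an unmatched red item, or $\infty$ if there are at most $f$ such items. Call an item of class 2 *high* if its standby volume is at least $T$. Call an item of class 1 high if its room is at least $T$. The other items of these classes are *low*.

At most $f$ low red items are unmatched. Also, at most $f$ high items of class 1 are unmatched. Otherwise, take $f+1$ of them together with the $f+1$ smallest unmatched red items. The last of these to arrive had $f+1$ compatible blocks, one of which had no failed bin, so it would have been matched.

Let $n_h,n_l$ count the high and low items of class 1, and let $m_h,m_l$ count the high and low red items. The number $N$ of blocks holding these items satisfies
$$N\le n_l+n_h+m_h+f\qquad\text{and}\qquad N\le n_l+m_l+m_h+f.$$
Hence $N\le n_l+(1-\theta)n_h+m_h+\theta m_l+f$.

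Sort the items of class 2 by size and apply (3). It shows that $m_h$ and $m_l$ are $\varphi$ fractions of the high and low items of class 2, up to an expected error $O(\sqrt{\mathrm{Opt}})$. The other items of class 2 are packed two to a block. Up to this error, the bound $W/(1-3\delta)+O(1)$ on the number of bins therefore remains true after the following changes to the standby weights:

- A high standby of class 1 changes by $-\theta$.
- A high standby of class 2 changes by $+\varphi/2$.
- A low standby of class 2 changes by $-\varphi(\frac12-\theta)$. This is at most $-\xi$, since $\theta<\frac1{10}$.

**Bins of the optimum.** We show that, for every $T$, each admissible bin now weighs at most $\frac32$. A bin without a standby of class 2 gains no weight.

Suppose a bin has standbys of classes 1 and 2. By Lemma 3 it has exactly one of each. If the former is high, the change is at most $-\theta+\varphi/2=-\xi$. If it is low, the latter fits in its room and is low too, so the change is again at most $-\xi$. Lemma 6 gives the bound.

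Finally, suppose a bin has $i\ge1$ standbys of class 2 and none of class 1. Its volume is below $1-\frac{\eta-1}{\eta+2}=\frac3{\eta+2}$. So $i\le2$, and the other replicas have volume below $\frac{3-i}{\eta+2}$. As in Case 3(i), they weigh at most $\frac{\eta+3}3+\frac\eta{4f}$ per unit of volume. The bin weighs at most
$$i\,\frac{1+\varphi}2+(3-i)\Big(\frac7{18}+\frac1{4f}\Big)\le1+\varphi+\frac7{18}+\frac1{4f}\le1+\frac5{52}+\frac7{18}<\frac32.$$
Here we used $f\ge5$ and $\varphi\le\frac5{52}-\frac5{12f}$. Letting $\delta\to0$ completes the proof. ∎

## 5 Improving an arbitrary classic algorithm

In this section $2\le f\le\eta-2$. The standbys may now be too light to offset the waste of the harmonic pool, so we pack most primaries with a classic algorithm $A$. Let $A$ have ratio at most $r$. Then $r>\frac32$ by [4].

### 5.1 Packing strategy

Put $t=\frac{4f}{3\eta+4f}$. Define $k=1$ for small items, $k=\frac23(1+z)$ for medium items, and $k=0$ for large items. For these items let
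$$p=(1-t)\Big(1+\frac{fk}{\eta+1}\Big),$$
and for huge items let $p=0$. Since $k\le\frac43$, we have $p\le1$.

The algorithm **Sample-Mirror** runs $K=\lceil f/\delta\rceil$ independent copies of $A$ on disjoint sets of bins. Independently of everything else, each item is *offered* with probability $p$ to a uniformly random copy. Its primary goes to the bin chosen by that copy, unless this bin is failed. In that case the primary goes to the harmonic pool, and the copy continues as though it had packed the item. Primaries that are not offered also go to the pool.

Standbys are handled as in Section 3, so the packing is valid by Theorem 1.

### 5.2 Competitiveness

A nondecreasing function $g:(0,1]\to[0,1]$ is *dual feasible* if $\sum g(x_i)\le1$ for every finite multiset with $\sum x_i\le1$. Every such function satisfies $g\le c$. For an input $x_1,\dots,x_n$ and $q\in[0,1]^n$, let
$$L(q)=\max_g\sum_iq_i\,g(x_i),$$
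where $g$ ranges over the dual feasible functions.

If $q$ is the indicator vector of a subsequence, LP duality shows that $L(q)$ is the value of its configuration LP. (A dual solution extends to all sizes: give $x$ the largest value assigned to a size at most $x$.) By Karmarkar and Karp [8], the classic optimum of the subsequence is at most $L(q)+O(\log^2(2+L(q)))$.

**Lemma 7.** *The expected number of bins of Sample-Mirror is at most*
$$(1+O(\delta))\Big(rL(p)+\sum\big((1-p)c+fw\big)\Big)+O(\delta)\,\mathrm{Opt}+O(1).$$

*Proof.* Fix a copy of $A$. Let $X_i$ indicate that item $i$ is offered to it, and put $q=p/K$. These indicators are independent of each other and of the coins of the copy, and failures do not affect them.

For $\ell\ge0$, list the items with sizes in $(2^{-\ell-1},2^{-\ell}]$ by nonincreasing size. Along this list every dual feasible $g$ is nonincreasing and at most $2^{-\ell}$. By Abel summation, the sum of $(X_i-q_i)g(x_i)$ over the list is at most $2^{-\ell}$ times the largest absolute prefix sum of $X_i-q_i$.

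The identity function is dual feasible, so the $q_i$ in the list sum to at most $2^{\ell+1}L(q)$. By (3),
$$\mathbb E\,L(X)\le L(q)+\sum_{\ell\ge0}2^{1-\ell}\sqrt{2^{\ell+1}L(q)}\le L(q)+10\sqrt{L(q)}.$$
Since $L(q)=L(p)/K$, the copies together use at most $(1+\delta)rL(p)+O(1)$ bins in expectation.

At any arrival, at most $f$ copies own a failed bin. Thus an item reaches the pool with probability at most $1-p+\delta$. Lemma 4 and $\sum c\le2\,\mathrm{Opt}$ complete the proof. ∎

**Weighting.** Choose $g$ attaining $L(p)$. We may assume $g\ge\frac23$ on huge sizes. Indeed, the companions of a huge item in a classic bin fit three times into one bin, so their values sum to at most $\frac13$. Replacing $g$ by $\max\{g,\frac23\}$ on huge sizes therefore keeps it dual feasible.

Put $a=r(1-t)$, $b=\frac32t$ and $\rho=a+b\ge\frac32$. Define
$$y(x)=\begin{cases}k\,g(x)/(\eta+1)&\text{if }x\le\frac12,\\ v(x)&\text{if }x>\frac12,\end{cases}\qquad P=ag+bx,\qquad S=ay+bv.$$
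For an item that is not huge, the primary weighs $P$ and each standby weighs $S$. For a huge item, the primary weighs 1 and each standby weighs $w$.

For huge items of class at least 2, we have $1\le\frac23\rho\le P$ and $w\le\rho v=S$. Thus $P$ and $S$ bound the weights of all replicas outside class 1.

**Lemma 8.** *The replicas of each item weigh at least $rpg+(1-p)c+fw$ in total.*

*Proof.* For huge items there is equality.

Let $x\le\frac12$. Then $rpg=ag+fay$, so we must show $(1-p)c+fw\le b(x+fv)$. Divide by $t$ and use $(1-t)f/t=\frac34\eta$. The inequality becomes
$$c\Big(1-\frac{3k}4\Big)+\frac34\eta w+\frac{3kc}{4(\eta+1)}\le\frac32x+f\Delta.$$
We have $\eta w\le z$. From (2), $f\ge2$, $\eta\ge4$ and $z\le1$ we get $f\Delta\ge\frac{z(2-z)}{2(\eta+1)}$. It therefore suffices to check
$$c\Big(1-\frac{3k}4\Big)+\frac{3z}4\le\frac{3x}2\qquad\text{and}\qquad\frac{3kc}2\le z(2-z).$$
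For small items both follow from $k=1$, $c\le z\le\frac32x$ and $z\le\frac12$. For medium items, substitute $c=\frac12$, $k=\frac23(1+z)$ and $x=\frac z{1+z}$. Both inequalities reduce to $(2z-1)(z-1)\le0$, which holds.

For a large item, $rpg=ag$ and $(1-p)c=t$. Since $S\ge\frac32v$, it suffices to show $1-\frac32x\le(f/t)\Delta$. Here $1\le z\le2$, and
$$\frac ft\ge\frac{3\eta+8}4,\qquad\frac z{\eta+z}\ge\frac1{\eta+1},\qquad\eta-2z\ge(\eta-2)(2-z).$$
The last inequality is equivalent to $(\eta-4)(z-1)\ge0$. By (2) and $\eta^2\ge16$,
$$\frac ft\Delta\ge\frac{(3\eta+8)(\eta-2)}{8\eta(\eta+1)}(2-z)\ge\frac{2-z}4\ge\frac{2-z}{2(1+z)}=1-\frac32x.\qquad∎$$

The next lemma extends the classic dual solution $g$ to bins that mix primaries and standbys.

**Lemma 9.** *In an admissible multiset, the values $P$ of the primaries and $S$ of the standbys sum to at most $\rho$. Moreover, $S\le\rho v$.*

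*Proof.* Let $0<x\le\gamma\le1$. Take any primaries of total volume at most $1-\gamma$, and write their total $g$-value as $1-G$. We claim that
$$y(x)\le G\,\frac{x/\eta}{\gamma-\beta x}. \tag{4}$$

Adding $m=\lfloor\gamma/x\rfloor$ items of size $x$ to the primaries shows that $G\ge m\,g(x)$. If $\frac12\le\gamma<1$, then $\lfloor1/(1-\gamma)\rfloor$ copies of the primaries fit in a bin, so (1) gives
$$G\ge1-\tfrac32(1-\gamma)=\tfrac12(3\gamma-1). \tag{5}$$
This also holds for $\gamma=1$.

If $x$ is small, then $\eta(\gamma-\beta x)/x<\eta m+1\le(\eta+1)m$. Together with $G\ge m\,g(x)$, this gives (4).

If $x$ is medium, then $k=\frac2{3(1-x)}\le3x$. Using $x>\frac13$, we get
$$y(x)\,\frac{\eta(\gamma-\beta x)}x\le g(x)\,\frac{\eta(3\gamma-1)+1}{\eta+1}\le g(x)\max\{1,\,3\gamma-1\}.$$
For $\gamma\le\frac23$ this equals $g(x)\le G$. For $\gamma>\frac23$ it is at most $G$, by (5) and $g(x)\le\frac12$.

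If $x>\frac12$, then (4) says $G\ge1-\frac{1-\gamma}{1-\beta x}$. This follows from (5), since $\beta x>\frac13$. The claim is proved.

Now let $\gamma$ be the footprint of an admissible multiset. By (4) and Lemma 2, the values $g$ of its primaries and $y$ of its standbys sum to at most 1. By Lemma 2, so do the values $x$ of its primaries and $v$ of its standbys. This gives the bound $a+b$. Finally, (4) with $\gamma=G=1$ gives $y\le v$. ∎

**Lemma 10.** *The total weight of all replicas is at most $\rho\cdot\mathrm{Opt}$.*

*Proof.* By Lemma 9, an optimal bin without replicas of class 1 weighs at most $\rho$. No admissible bin holds two replicas of class 1. It therefore suffices to show that the $f+1$ bins of an item of class 1 weigh at most $(f+1)\rho$ together.

The other replicas in its home have demand below $\frac1{\eta+1}\le\frac1{f+3}$. Hence $f+3$ copies of them are admissible, and by Lemma 9 they weigh at most $\rho/(f+3)$.

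In each of its $f$ standby bins, the other replicas have volume below $\frac1{\eta+1}$. Each of them weighs at most $\rho\frac{\eta+2}3$ times its volume $s$:

- A primary weighs at most $2\rho s$.
- A standby of class 2 weighs $\frac12\le\frac\rho3$ and has $s>\frac1{\eta+2}$.
- Any other standby has $s\le\frac1{\eta+2}$ and weighs at most $\rho v=\frac{\rho s}{1-(\eta-1)s}$.

So in each such bin they weigh at most $\rho\frac{\eta+2}{3(\eta+1)}\le\rho\frac{f+4}{3(f+3)}$. The $f+1$ bins together weigh at most
$$f+1+\rho\,\frac{3+f(f+4)}{3(f+3)}=(f+1)\Big(1+\frac\rho3\Big)\le(f+1)\rho.\qquad∎$$

**Theorem 4.** *Let $2\le f\le\eta-2$ and $\varepsilon>0$. For every classic algorithm with ratio at most $r$, and small enough $\delta$, the randomized algorithm Sample-Mirror has ratio at most*
$$r-\Big(r-\frac32\Big)\frac{4f}{3\eta+4f}+\varepsilon.$$

*Proof.* Since $L(p)=\sum pg$, Lemmas 8 and 10 give $rL(p)+\sum((1-p)c+fw)\le\rho\cdot\mathrm{Opt}$. Apply Lemma 7 and $\rho=r-(r-\frac32)t$. ∎

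## 6 Comparison with classic bin packing

**Theorem 5.** *For every integer $f\ge2$ and every real $\eta\ge4$, the optimal randomized ratios satisfy*
$$\frac\eta{\eta+3f}\,R\ \le\ R(f,\eta)\ \le\ R-\Big(R-\frac32\Big)\frac{4f}{3\eta+4f}.$$
*Consequently, $0.036\frac f{f+\eta}\le R-R(f,\eta)\le5\frac f{f+\eta}$.*

*Proof.* If $f\le\eta-2$, the upper bound follows from Theorem 4 by letting $r\to R$. Otherwise $f>\eta-2\ge\eta/2$, and it follows from Theorem 3.

For the lower bound, let $B$ be a fault-tolerant algorithm with ratio at most $q$. We build a classic algorithm. It puts each of the $h$ huge items in its own bin. It passes the remaining sequence $\sigma'$ to $B$, with no failures, and packs each item where $B$ puts its primary.

Write $\mathrm{Opt}_0$ for the classic optimum. Items of $\sigma'$ have $w\le z/\eta\le3x/\eta$. Add blocks to an optimal classic packing of $\sigma'$. By Lemma 4 and Theorem 1,
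$$\mathrm{Opt}(\sigma')\le\Big(1+\frac{3f}{\eta(1-3\delta)}\Big)\mathrm{Opt}_0(\sigma')+O(1).$$
Let $q'$ be $q$ times this factor. The classic algorithm uses at most $h+q'\,\mathrm{Opt}_0(\sigma')+O(1)$ bins in expectation.

Removing the huge items from an optimal classic packing of $\sigma$ leaves $h$ bins with load below $\frac13$. Merging them in threes gives $\mathrm{Opt}_0(\sigma')\le\mathrm{Opt}_0(\sigma)-\frac23h+1$. The classic algorithm therefore has ratio at most $\max\{q',\frac32\}$. Since $R>\frac32$, we get $q'\ge R$. Now let $\delta\to0$ and $q\to R(f,\eta)$.

The last claim follows from $1.536\le R\le1.579$ [1, 4]. ∎

## 7 Concluding remarks

With at least two standbys, each at most a quarter of the volume of its primary, fault-tolerant packing has a strictly smaller optimal randomized ratio than classic packing. By Theorem 5, the supremum of $R(f,\eta)$ over this range is exactly $R$. Finding the best randomized bound that holds uniformly over the range is therefore equivalent to the classic problem.

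Our results do not cover $f=1$ or $1<\eta<4$. Our deterministic separation also needs $f\ge\eta/2$. It remains open whether the deterministic ratio is below the classic one for smaller $f$, and whether some $\eta$ close to 1 makes the problem strictly harder than classic bin packing.
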